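# A Minimax Bound for Outcome-Free Reweighting in Quantile Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing weights for regression discontinuity designs are computed without the outcomes, so one set of weights can serve many estimands. This paper quantifies the cost of that feature for quantile treatment effects. We study a linear model with a constant treatment effect, Gaussian errors, and $k\to\infty$ independent binary covariates whose coefficients have a common size and unknown signs. We derive the exact asymptotic minimax risk of reweighted local polynomial quantile regression. The minimum is over all nonnegative outcome-free weights that preserve the kernel and retain a nonvanishing fraction of the local sample size $N$. If $N$ lies between $k^m$ and $k^{m+1}$, by more than logarithmic factors, it is optimal to balance the interactions of order at most $m$. At the median, the mean-balancing estimator of Ma, Sasaki and Yu (2026) is minimax for $N$ between $k$ and $k^3$, with the same margins. It removes less than $2/\pi$ of the variance, whereas weights that use the outcomes can remove nearly all of it when the covariates are strong. We also show that, for every distribution satisfying those authors' assumptions, the proportional variance reduction from $d$ balance conditions integrates over quantile levels to at most $d/(d+1)$. This constant is sharp.

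## 1 Introduction

Empirical researchers routinely use predetermined covariates to sharpen estimates from regression discontinuity designs (RDDs). For the mean effect, it is enough to add them to the local regression (Calonico, Cattaneo, Farrell and Titiunik, 2019). For quantile effects, doing so can change the estimand. Ma, Sasaki and Yu (2026, MSY), building on Ma and Yu (2020), resolve the difficulty by reweighting. They choose weights that equalize the covariate means across the cutoff and insert them into the local quantile regression of Qu and Yoon (2019). The weights are *outcome-free*: they depend only on the scores and the covariates. This is what makes the method generic.

This paper asks how much more any outcome-free weights could achieve. Even when the outcome is linear in the covariates, the probability that it falls below a given quantile is not, so balance in means leaves information unused. With a fixed number of covariates, balancing a growing set of functions yields full efficiency in related problems (Chan, Yam and Zhang, 2016). In an RDD, however, only about $N=nh$ observations lie within the bandwidth $h$. This number may well be smaller than the square or the cube of the number $k$ of covariates.

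We obtain three sets of results. The first two concern a linear model with Gaussian errors and $k\to\infty$ independent binary covariates, whose coefficients are known up to sign.

First, we find the exact minimax risk over all nonnegative outcome-free weights that preserve the kernel and have effective sample size of order $N$. If $N$ lies between $k^m$ and $k^{m+1}$, by more than logarithmic factors, MSY's closed-form weights applied to the interactions of order at most $m$ are optimal. At the median, the interactions of order two are useless. MSY's estimator, exactly as proposed, therefore cannot be improved within this class until $N$ is about $k^3$.

Second, we show that the restriction to outcome-free weights is what binds. Suppose that, at the median and for any strength of the covariates, we want a variance within $\epsilon$ of its fully adjusted value, in units of the unadjusted variance. For small $\epsilon$, the weights in our class need $N\ge k^{c/\epsilon^2}$ with an absolute constant $c>0$. Weights that balance about $1/\epsilon$ functions of an estimated index need only $N\gg k\log k$.

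Third, we give a ceiling for every distribution covered by MSY. With $d$ balance conditions, however chosen, the proportional variance reduction integrates over quantile levels to at most $d/(d+1)$.

Several earlier results are related. Noack, Olma and Rothe (2026) find the best additive adjustment for the mean RDD and estimate it from the outcomes. Kallus (2018) and Cytrynbaum (2026) establish limits on covariate balance by experimental design. The latter shows that no design approaches the efficiency bound for the mean uniformly over Sobolev classes unless the dimension is $o(\log n)$. Our bound concerns reweighting, has an exact constant, and holds in a linear model, where the mean poses no difficulty.

The steps at the powers of $k$ come from the polynomial barrier for kernel regression found by Ghorbani, Mei, Misiakiewicz and Montanari (2021) and Mei, Misiakiewicz and Montanari (2022). We borrow their observation that Gram matrices of high-degree polynomials are close to the identity. That theory concerns estimators that are linear in the outcomes. A weighted quantile regression is not, and for the weights we allow, its one-sided errors can be much larger than $N^{-1/2}$. The main new step shows that the resulting nonlinear terms cannot offset the imbalance in high degrees. All proofs are in the supplement.

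**Notation.** $\phi$ and $\Phi$ are the standard normal density and distribution function, $z_\tau:=\Phi^{-1}(\tau)$, and $\zeta$ is a standard normal variable. $H_j$ is the $j$-th monic Hermite polynomial, so that $H_0=1$, $H_1(z)=z$ and $H_2(z)=z^2-1$. We write $x^{[l]}$ for the $l$-th coordinate of $x$, $\mathrm e_1$ for the first unit vector, $\mathrm I$ for an identity matrix, and $\|\cdot\|$ for the Euclidean or spectral norm. Let $r_p(t):=(1,t,\dots,t^p)^\top$. Limits are taken as $n\to\infty$.

## 2 Outcome-free reweighting framework

### 2.1 A linear design with many covariates

Let $Y$ be the outcome, $X$ the score, $I:=\mathbb 1(X>0)$ the treatment and $Z$ the covariates.

**Assumption 1.** (i) The data are $n$ i.i.d. copies of $(Y,X,Z)$, where
$$
Y=\vartheta I+RT+\sqrt{1-R^2}\,u,\qquad T:=v^\top Z/\sqrt k. \tag{1}
$$
Here $X$ is uniform on $[-1,1]$, $Z$ is uniform on $\{-1,1\}^k$, $u$ is standard normal, and the three are independent. The constant $R\in(0,1)$ is fixed, and $v\in\{-1,1\}^k$ is unknown. (ii) $k\to\infty$, $h\le1$ and $N:=nh\to\infty$. (iii) The polynomial order $p\ge1$ is fixed, and the kernel $K$ is a continuous, even probability density that vanishes outside $[-1,1]$.

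This design is favorable to covariate adjustment. Every quantile treatment effect equals $\vartheta$, there is no smoothing bias, and the covariates explain a share $R^2$ of the variance on each side. For each $k$, it satisfies MSY's Assumptions 1–4.

Let $\varphi:=1/2$ be the density of the score, and define
$$
\Lambda:=\int_0^1r_p(t)r_p^\top(t)K(t)\,\mathrm dt,\qquad \mathcal K(t):=\mathrm e_1^\top\Lambda^{-1}r_p(t)K(t),\qquad \omega:=\int_0^1\mathcal K^2(t)\,\mathrm dt .
$$

### 2.2 Admissible weights

Fix $\tau\in(0,1)$. Let $\rho_\tau(y):=y(\tau-\mathbb 1(y<0))$ and $K_i:=K(X_i/h)$. Given weights $w=(w_1,\dots,w_n)$, let $\widehat\vartheta(\tau\mid w)$ be the coefficient of $I_i$ in any measurable solution of
$$
\min_{b_0,b_1}\sum_iw_iK_i\,\rho_\tau\big(Y_i-r_p^\top(X_i)b_0-I_i\,r_p^\top(X_i)b_1\big). \tag{2}
$$
The scale of the weights is irrelevant, and we take the uniform weights to be $w_i=1$.

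**Assumption 2.** The weights are nonnegative functions of $(X_i,Z_i)_{i\le n}$ and an independent random seed, and these functions do not depend on $v$. In addition:

(i) $N^{-1}\sum_iK_i^2w_i^2=O_p(1)$;

(ii) $N^{-1}\sum_i(w_i-1)K_i\,g(X_i/h)\mathbb 1(sX_i>0)\to_p0$ for each sign $s$ and each continuous $g$.

We call such weights *admissible*. They may depend on $\tau$, on $R$ and on the known distribution of $Z$, and they need not solve any balancing problem. Part (i) says that the effective sample size remains of order $N$. Part (ii) prevents the weights from replacing $K$ by another kernel, which would change the variance for reasons unrelated to the covariates. Neither part requires the weights to be close to one.

We evaluate weights by the asymptotic worst-case mean squared error
$$
\mathscr R_\tau(w):=\lim_{M\to\infty}\liminf_{n\to\infty}\max_v\mathrm E_v\Big[\min\big\{N\big(\widehat\vartheta(\tau\mid w)-\vartheta\big)^2,M\big\}\Big]. \tag{3}
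$$
A lower bound on (3) also applies to the untruncated mean squared error.

## 3 Lower bound: all admissible weights

In this section, we bound the gain available from outcome-free reweighting. For $m=0,1,\dots,\infty$, let
$$
\mathscr V_m(\tau):=\frac{2\omega}{\varphi}\left\{\frac{\tau(1-\tau)}{\phi^2(z_\tau)}-\sum_{j=1}^m\frac{R^{2j}H_{j-1}^2(z_\tau)}{j!}\right\}. \tag{4}
$$
As $k\to\infty$, the asymptotic variance of the unadjusted estimator tends to $\mathscr V_0(\tau)$, and the variance in MSY's Theorem 2 tends to $\mathscr V_1(\tau)$. Parseval's identity for Hermite polynomials gives
$$
\mathscr V_\infty(\tau)=\frac{2\omega}{\varphi\,\phi^2(z_\tau)}\left\{\tau(1-\tau)-\mathrm{Var}\left[\Phi\left(\frac{z_\tau-R\zeta}{\sqrt{1-R^2}}\right)\right]\right\}>0. \tag{5}
$$
This is the variance left after the true conditional probability given $Z$ is subtracted from the quantile indicator. We refer to it as the fully adjusted variance.

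**Theorem 1.** *Suppose that Assumption 1 holds and that $N\log N=o(k^{m+1})$ for a fixed integer $m\ge1$. Then all weights satisfying Assumption 2 have*
$$
\mathscr R_\tau(w)\ge\mathscr V_m(\tau).
$$
*The same is true if the maximum over $v$ in (3) is replaced by the average over $v$.*

To see the mechanism, expand the conditional probability of the quantile indicator in products of covariates. The products of order $j$ contribute the $j$-th term of the sum in (4). There are about $k^j/j!$ of them, and outcome-free weights do not know which combination matters. For $j>m$ they far outnumber the observations, and no admissible weights reduce their total imbalance.

**Remark 1.** This explanation treats the estimator as linear, which cannot be taken for granted. The admissible weights $w_i=1+Z_i^{[1]}$, for example, move both one-sided quantiles by an amount of order $k^{-1/2}$. Powers of such errors up to the $m$-th can exceed $N^{-1/2}$. The proof expands the estimator to order $m$ and tracks both the size of each term and its degree as a polynomial in $v$. Every nonlinear term is either negligible or of degree at most $m$. In the second case, it is orthogonal to the imbalance that it would have to cancel.

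## 4 Attainment: balancing interactions

In this section, we show that MSY's closed-form weights attain the bound. Let $W_i$ be the local polynomial weights for which $N^{-1}\sum_iW_iY_i$ is the unadjusted mean RDD estimator. Let $\psi$ be a vector of functions whose first coordinate is one, and write $\psi_i:=\psi(Z_i)$. Up to scale, the closed-form weights that balance $\psi$ are
$$
w_i(\psi):=1-W_i\psi_i^\top\Big(\sum_{i'}W_{i'}^2\psi_{i'}\psi_{i'}^\top\Big)^{-1}\sum_{i'}W_{i'}\psi_{i'}. \tag{6}
$$
We use uniform weights if the matrix is singular or some weight is negative. The weights depend on $\psi$ only through its linear span. Let $w^{(m)}$ denote (6) when $\psi$ lists all products of at most $m$ distinct covariates. MSY's proposal is $w^{(1)}$.

**Theorem 2.** *Suppose that Assumption 1 holds and that $k^m\log N=o(N)$ for a fixed integer $m\ge1$. Then $w^{(m)}$ satisfies Assumption 2 and, along every sequence of sign vectors $v$,*
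$$
\sqrt N\big(\widehat\vartheta(\tau\mid w^{(m)})-\vartheta\big)\to_d\mathrm N\big(0,\mathscr V_m(\tau)\big).
$$

**Remark 2.** Theorem 2 allows $o(N/\log N)$ balance conditions. Adjusting for that many variables can create a first-order bias (see Lei and Ding, 2021, for experiments). Here the biases on the two sides cancel because the design is symmetric. We do not claim this range for general designs.

Since $H_1(0)=0$, we have $\mathscr V_1(1/2)=\mathscr V_2(1/2)$. The two theorems therefore give the following result.

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(i) If $m\ge1$, $k^m\log N=o(N)$ and $N\log N=o(k^{m+1})$, then the minimum of $\mathscr R_\tau$ over admissible weights is $\mathscr V_m(\tau)$. The weights $w^{(m)}$ attain it at every $\tau$.*

*(ii) If $k\log N=o(N)$ and $N\log N=o(k^3)$, then MSY's weights $w^{(1)}$ minimize $\mathscr R_{1/2}$ over admissible weights. The minimum is $(1-2R^2/\pi)\,\mathscr V_0(1/2)$.*

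At the median, the sum in (4) is a partial sum of the Taylor series of $\arcsin(R^2)$:
$$
\frac{\mathscr V_m(1/2)}{\mathscr V_0(1/2)}=1-\frac2\pi\sum_{2l+1\le m}\binom{2l}{l}\frac{R^{4l+2}}{4^l(2l+1)},\qquad
\frac{\mathscr V_\infty(1/2)}{\mathscr V_0(1/2)}=\frac2\pi\arccos(R^2). \tag{7}
$$
Table 1 evaluates these ratios. Outcome-free weights lose little when the covariates are moderately informative. The ratio $\mathscr V_m/\mathscr V_\infty$ diverges as $R\uparrow1$.

**Table 1.** Minimax risk at the median relative to the unadjusted variance, for $N=k^\alpha$.

| $R^2$ | $1<\alpha<3$ | $3<\alpha<5$ | $5<\alpha<7$ | Fully adjusted |
|---|---|---|---|---|
| 0.50 | 0.682 | 0.668 | 0.667 | 0.667 |
| 0.90 | 0.427 | 0.350 | 0.321 | 0.287 |
| 0.99 | 0.370 | 0.267 | 0.221 | 0.090 |

By (7) and Stirling's formula,
$$
\sup_{R<1}\frac{\mathscr V_m(1/2)-\mathscr V_\infty(1/2)}{\mathscr V_0(1/2)}\sim\Big(\frac2\pi\Big)^{3/2}m^{-1/2}\qquad\text{as }m\to\infty .
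$$
Suppose that $N=k^\alpha$ and that, for every $R$, some admissible weights have $\mathscr R_{1/2}\le\mathscr V_\infty+\epsilon\mathscr V_0$. Theorem 1 then forces
$$
\alpha\ge\big(8/\pi^3-o(1)\big)\,\epsilon^{-2}\qquad\text{as }\epsilon\downarrow0. \tag{8}
$$
The exponent $\epsilon^{-2}$ reflects the slow Fourier decay of the majority function (O'Donnell, 2014, Chapter 5). It also appears in the learning of halfspaces by polynomial regression (Kalai, Klivans, Mansour and Servedio, 2008).

## 5 Outcome-informed weights: few balance conditions

### 5.1 Balancing an estimated index

We now keep the estimator (2) and the formula (6), but let the outcomes select the functions to be balanced. The idea is that of the prognostic score (Hansen, 2008). Let $\widehat v$ be the vector of signs of $\sum_{-h\le X_i<0}Y_iZ_i$. Divide the real line into $d+1$ intervals of equal standard normal probability. Let $\widehat w$ denote (6) when $\psi$ spans the indicators that $\widehat v^\top Z/\sqrt k$ lies in each interval. This imposes $d$ balance conditions besides the constant, and the weights do not depend on $\tau$.

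**Theorem 3.** *Suppose that Assumption 1 holds, $k\log N=o(N)$, and $d\ge1$ is fixed. For each $\tau$ and along every sequence of sign vectors $v$, $\sqrt N(\widehat\vartheta(\tau\mid\widehat w)-\vartheta)$ has a centered normal limit with variance at most*
$$
\mathscr V_\infty(\tau)+\frac{\mathscr V_0(\tau)}{4\tau(1-\tau)(d+1)}.
$$

At the median, $d+1\ge1/\epsilon$ thus gives accuracy $\epsilon$ for every $\alpha>1$, in contrast to (8). The barrier in Theorem 1 is therefore due to the exclusion of the outcomes. Reweighting itself, even with one weight vector for all quantiles, can pass it.

### 5.2 A ceiling for $d$ balance conditions

Our last result leaves the design (1) and returns to MSY's general model, with a fixed number $d$ of balanced variables $Z$. These may be arbitrary transformations of the original covariates.

Let $U(\tau):=\tau-\mathbb 1(Y\le Q_{Y\mid X}(\tau\mid X))$, where $Q_{Y\mid X}$ is the conditional quantile function. On side $s\in\{+,-\}$, let $\mathrm{Var}_s[Z]$, $\mu_s(\tau)$ and $\varphi_s(\tau)$ be the limits at the cutoff of $\mathrm{Var}[Z\mid X]$, of $\mathrm E[ZU(\tau)\mid X]$, and of the conditional density of $Y$ at its $\tau$-th quantile. Put $\mu(\tau):=\sum_s\mu_s(\tau)/\varphi_s(\tau)$. By MSY's Theorem 2, reweighting lowers the asymptotic variance by the proportion
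$$
\mathscr E(\tau):=\frac{\mu^\top(\tau)\big(\mathrm{Var}_+[Z]+\mathrm{Var}_-[Z]\big)^{-1}\mu(\tau)}{\tau(1-\tau)\big(\varphi_+^{-2}(\tau)+\varphi_-^{-2}(\tau)\big)}. \tag{9}
$$

**Theorem 4.** *For every distribution with $d$ covariates that satisfies MSY's Assumptions 1–4 on a quantile range $[\underline\tau,\overline\tau]\subset(0,1)$,*
$$
\int_{\underline\tau}^{\overline\tau}\mathscr E(\tau)\,\mathrm d\tau\le\frac d{d+1}.
$$
*The supremum of the left-hand side over such distributions and ranges equals $d/(d+1)$.*

A single covariate can remove almost all of the variance of the mean effect. Averaged over all quantile levels, it can remove at most half of the variance of the quantile effects. An average reduction of 90% requires at least nine balance conditions.

## 6 Conclusion

This paper determines how far admissible outcome-free reweighting can improve quantile RDD estimates in the linear design (1). Away from the integer powers of $k$, it is optimal to balance the interactions up to the order that the local sample can accommodate. At the median, MSY's estimator is minimax over a wide range of sample sizes, although it can be far from fully adjusted. Letting the outcomes choose a few balancing functions closes most of the gap.

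Two questions remain open. When $N$ is within a logarithmic factor of $k^m$ with $m\ge2$, our results only place the minimax risk between $\mathscr V_m$ and $\mathscr V_{m-1}$. Our proof also does not cover weights whose effective sample size is $o(N)$.

---

# Supplement

**Notation.** $C$ denotes constants that do not depend on $n$, $k$ or $v$, and "wpa1" means with probability approaching one. Sums, vectors and matrices indexed by $i$ run over the $\nu$ observations with $|X_i|\le h$. Note that $\nu/N\to_p1$. Let
$$
s_i:=\mathrm{sgn}(X_i),\quad r_i:=r_p(|X_i|/h),\quad \mathcal K_i:=\mathcal K(|X_i|/h),\quad \bar W_i:=s_i\mathcal K_i/\varphi,\quad A:=\phi(z_\tau)\varphi\Lambda .
$$
Chebyshev's inequality gives $N^{-1}\sum_i\bar W_i^2\to_p2\omega/\varphi$.

Let $q$ be the $\tau$-th quantile of $Y-\vartheta I$. It does not depend on $v$, and $q\to z_\tau$ by the central limit theorem. Define
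$$
F(y,t):=\Phi\Big(\frac{q+y-Rt}{\sqrt{1-R^2}}\Big),\qquad f_0(t):=F(0,t)-\tau,\qquad f_l(t):=\partial_y^lF(0,t)\quad(l\ge1).
$$
Each derivative of $F$ is bounded uniformly in $k$. Also $\mathrm Ef_0(T)=0$ and $\mathrm Ef_1(T)\to\phi(z_\tau)$.

Let $\mathcal G$ be the $\sigma$-field generated by the scores, the covariates and the seed. Let $\mathcal F$ be generated by $\mathcal G$ and $v$, which is random in Section S.1. Given $\mathcal F$, the variables
$$
\varepsilon_i:=\mathbb 1(Y_i-\vartheta I_i\le q)-F(0,T_i)
$$
are independent, centered and bounded by one.

We use four known results.

- **(F1)** (Hjort and Pollard, 1993, Basic Corollary.) Let $M_n$ be convex random functions with $M_n(\Delta)=S_n^\top\Delta+\Delta^\top A\Delta/2+o_p(1)$ for each $\Delta$, where $A$ is positive definite and $S_n=O_p(1)$. Then their minimizers equal $-A^{-1}S_n+o_p(1)$.
- **(F2)** (Bonami's lemma; O'Donnell, 2014, Chapter 9.) A polynomial $P$ of degree at most $j$ in independent uniform signs satisfies $\mathrm EP^4\le9^j(\mathrm EP^2)^2$.
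- **(F3)** (Tropp, 2016, Theorem 5.1.) Independent positive semidefinite $D\times D$ matrices $M_i$ satisfy $\mathrm E\|\sum M_i\|\le2\|\sum\mathrm EM_i\|+C\log(2D)\,\mathrm E\max_i\|M_i\|$.
- **(F4)** (Tropp, 2012, Theorem 1.1.) If, in addition, $\|M_i\|\le L$ and $\sum\mathrm EM_i=\mu\mathrm I$, then $\Pr[\|\sum M_i-\mu\mathrm I\|\ge t\mu]\le2D\exp(-t^2\mu/(3L))$ for $t\in[0,1]$.

## S.1 Proof of Theorem 1

Problem (2) separates across the two sides of the cutoff. Let $c_{s,i}:=w_iK_i\mathbb 1(s_i=s)/N$. After a reparametrization,
$$
\widehat\vartheta(\tau\mid w)-\vartheta=\mathrm e_1^\top(\widehat b_+-\widehat b_-),\qquad \widehat b_s\in\arg\min_b\sum_ic_{s,i}\,\rho_\tau(Y_i-\vartheta I_i-q-r_i^\top b).
$$
Define
$$
G_s(b):=\sum_ic_{s,i}r_i\{F(r_i^\top b,T_i)-\tau\}.
$$
The first lemma linearizes $\widehat b_s$ around a random center.

**Lemma S.1.** *Let the $c_{s,i}$ be nonnegative and $\mathcal F$-measurable, with $N\sum_ic_{s,i}^2=O_p(1)$ and $\sum_ic_{s,i}r_ir_i^\top f_1(T_i)\to_pA$. Let $\bar b=o_p(1)$ be $\mathcal F$-measurable, with $G_s(\bar b)=O_p(N^{-1/2})$. Then*
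$$
\widehat b_s=\bar b-A^{-1}\Big\{G_s(\bar b)+\sum_ic_{s,i}r_i\varepsilon_i\Big\}+o_p(N^{-1/2}).
$$

**Proof.** We drop the subscript $s$. The Cauchy–Schwarz inequality gives $\sum_ic_i=O_p(1)$. Let $\tilde Y_i:=Y_i-\vartheta I_i-q-r_i^\top\bar b$ and $x_i:=r_i^\top\Delta/\sqrt N$. Then $\sqrt N(\widehat b-\bar b)$ minimizes the convex function $\Delta\mapsto N\sum_ic_i\{\rho_\tau(\tilde Y_i-x_i)-\rho_\tau(\tilde Y_i)\}$. By the identity of Knight (1998), this function equals
$$
\sqrt N\,\Delta^\top\sum_ic_ir_i\{\mathbb 1(\tilde Y_i\le0)-\tau\}+N\sum_ic_i\int_0^{x_i}\{\mathbb 1(\tilde Y_i\le y)-\mathbb 1(\tilde Y_i\le0)\}\,\mathrm dy .
$$

Fix $\Delta$ and condition on $\mathcal F$. The second term has mean
$$
\frac12\sum_ic_i(r_i^\top\Delta)^2\big\{f_1(T_i)+O(\|\bar b\|+N^{-1/2})\big\}=\frac12\Delta^\top A\Delta+o_p(1).
$$
Its $i$-th integral is bounded by $|x_i|$ and is nonzero with probability at most $C|x_i|$. Its variance is therefore at most $CN^2\sum_ic_i^2|x_i|^3=O_p(N^{-1/2})$.

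The sum in the first term differs from $G(\bar b)+\sum_ic_ir_i\varepsilon_i$ by a conditionally centered vector with second moment at most $C\|\bar b\|\sum_ic_i^2=o_p(1/N)$. Since $G(\bar b)+\sum_ic_ir_i\varepsilon_i=O_p(N^{-1/2})$, the conclusion follows from (F1). ∎

For $S\subseteq\{1,\dots,k\}$, let $\chi_S(z):=\prod_{l\in S}z^{[l]}$. These functions form an orthonormal basis on the cube. Let $D_j:=\binom kj$. For $f\in\{f_0,\dots,f_m\}$, the function $z\mapsto f(k^{-1/2}\sum_lz^{[l]})$ is symmetric, so its coefficient on $\chi_S$ depends only on $j=|S|$. We denote this coefficient by $\widehat f(j)$. Then
$$
f(T_i)=\sum_{j=0}^kf^{\langle j\rangle}_i,\qquad f_i^{\langle j\rangle}:=\widehat f(j)\sum_{|S|=j}\chi_S(v)\chi_S(Z_i).
$$
Let $\theta_j(f):=D_j\widehat f(j)^2$.

**Lemma S.2.** *For each fixed integer $\ell\ge0$, $\sum_j\binom j\ell\theta_j(f)\le C$. For each fixed $j\ge1$,*
$$
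\theta_j(f_0)\to\phi^2(z_\tau)R^{2j}H_{j-1}^2(z_\tau)/j!.
$$

**Proof.** The discrete derivative in a coordinate is half the difference between the values at $+1$ and $-1$. Apply it in every coordinate of a set $S$ of size $\ell$. The result is
$$
k^{-\ell/2}\,2^{-\ell}\int_{[-1,1]^S}f^{(\ell)}\Big(k^{-1/2}\Big(\sum_{l\notin S}z^{[l]}+\sum_{l\in S}t_l\Big)\Big)\,\mathrm dt. \tag{S.1}
$$
The same operation maps $\chi_{S'}$ to $\chi_{S'\setminus S}$ if $S\subseteq S'$, and to zero otherwise. Summing the squared $L^2$ norms of (S.1) over $S$ therefore gives
$$
\sum_j\binom j\ell\theta_j(f)\le D_\ell k^{-\ell}\sup|f^{(\ell)}|^2\le C.
$$

The mean of (S.1) is $\widehat f(\ell)$. Hence, by the central limit theorem, $k^{j/2}\widehat f_0(j)$ converges to the $j$-th derivative at $t=0$ of
$$
\mathrm E\,\Phi\Big(\frac{z_\tau-R(\zeta+t)}{\sqrt{1-R^2}}\Big)=\Phi(z_\tau-Rt).
$$
This derivative is $-R^j\phi(z_\tau)H_{j-1}(z_\tau)$. Finally, $D_jk^{-j}\to1/j!$. ∎

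Let $Q_j$ be the $\nu\times\nu$ matrix with entries $D_j^{-1}\sum_{|S|=j}\chi_S(Z_i)\chi_S(Z_{i'})$. Its diagonal entries equal one. The next lemma is a version of the Gram matrix concentration in Ghorbani et al. (2021) and Mei et al. (2022). We prove it by the decoupling argument behind Vershynin (2012, Theorem 5.62).

**Lemma S.3.** *Suppose that the assumptions of Theorem 1 hold, and let $\delta:=(N\log N)^{-1/(2m+2)}$.*

*(i) $\|Q_j\|/N=O_p(\delta^{2j})$ for $1\le j\le m$.*

*(ii) For any nonrandom sets $\mathcal J\subseteq\{m+1,\dots,k\}$, $\big\|\sum_{j\in\mathcal J}\theta_j(f)(Q_j-\mathrm I)\big\|=o_p(1)$.*

**Proof.** We condition on the scores. Fix $j\ge1$, and write $Q=Q_j$, $D=D_j$ and $x:=\mathrm E\|Q-\mathrm I\|$.

For fixed $i$, the coordinatewise products of $Z_i$ with $Z_{i'}$, $i'\ne i$, are independent and uniform on the cube. Thus the variables $DQ_{ii'}^2$, $i'\neq i$, are independent with mean one. By (F2), their variances are at most $9^j$. Bounding the largest deviation of a row sum from its mean by the root of the sum of squared deviations, we get
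$$
\mathrm E\max_i\sum_{i'\ne i}Q_{ii'}^2\le(1+3^j)\nu/D. \tag{S.2}
$$

Let $\mathcal I$ be a uniformly random subset of the observations, and let $Q_{\mathcal I}$ retain only the entries of $Q$ in $\mathcal I\times\mathcal I^c$. The average of $Q_{\mathcal I}$ over $\mathcal I$ is $(Q-\mathrm I)/4$. Hence $x^2\le16\max_{\mathcal I}\mathrm E\|Q_{\mathcal I}\|^2$.

Fix $\mathcal I$ and condition on the covariates outside it. The rows of $Q_{\mathcal I}$ are then independent. The second-moment matrix of each nonzero row is a principal submatrix of $Q/D$. Applying (F3) to the outer products of the rows and using (S.2), we obtain $x^2\le C(\nu/D)\{x+\log(2\nu)\}$. Therefore
$$
\mathrm E\|Q_j-\mathrm I\|\le C\Big\{\frac\nu{D_j}+\sqrt{\frac{\nu\log(2\nu)}{D_j}}\Big\}. \tag{S.3}
$$
It follows that $\|Q_j\|/N=O_p(k^{-j}+\log N/N)$. For large $n$, we have $k^{-1}\le\delta^2$ and $\log N/N\le\delta^{2m}$. This proves (i).

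For (ii), (S.3) gives $\|Q_j-\mathrm I\|=o_p(1)$ for $m<j<2m+2$. Let $\mathcal J'$ collect the elements of $\mathcal J$ that are at least $2m+2$. At any off-diagonal position, the entries of the matrices $Q_j$ are uncorrelated across $j$ and have second moments $1/D_j$. The Frobenius norm thus gives
$$
\mathrm E\Big\|\sum_{j\in\mathcal J'}\theta_j(f)(Q_j-\mathrm I)\Big\|^2\le\nu^2\sum_{j\ge2m+2}\frac{\theta_j^2(f)}{D_j}\le\frac{C\nu^2}{k^{2m+2}}.
$$
For $j\le k/2$, the last step uses $D_j\ge D_{2m+2}$. For $j>k/2$, it uses $\sum_{j>k/2}\theta_j(f)\le Ck^{-2m-2}$, which follows from Lemma S.2 with $\ell=2m+2$. The right-hand side is $o_p(1)$. ∎

**Proof of Theorem 1.** Draw $v$ uniformly from the cube, independently of $\mathcal G$ and the errors. It suffices to bound the risk averaged over $v$. Write $\mathrm E_*$ for expectation given $\mathcal G$. For a $\mathcal G$-measurable vector $a$, the sums $\sum_ia_if_i^{\langle j\rangle}$ are homogeneous multilinear polynomials of degree $j$ in $v$. They are orthogonal across $j$, and
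$$
\mathrm E_*\Big(\sum_ia_if_i^{\langle j\rangle}\Big)^2=\theta_j(f)\,a^\top Q_ja. \tag{S.4}
$$

*Step 1: a polynomial center.* Fix a side $s$. For $0\le l\le m$, define the multilinear map
$$
A_l[b_1,\dots,b_l]:=\frac1{l!}\sum_ic_{s,i}\,r_i\,(r_i^\top b_1)\cdots(r_i^\top b_l)\,f_l(T_i).
$$
Since $\sum_ic_{s,i}=O_p(1)$, Taylor's theorem gives
$$
G_s(b)=\sum_{l=0}^mA_l[b,\dots,b]+O_p(1)\|b\|^{m+1},
$$
uniformly in $b$. Split $A_l=\sum_{j=0}^mA_{l,j}+A_{l,>}$ according to the degree in $v$, where $A_{l,>}$ collects the degrees above $m$.

Every entry of $A_l$ has the form $\sum_ia_if_l(T_i)$, with $\|a\|^2=O_p(1/N)$ by Assumption 2(i). Hence (S.4) and Lemma S.3 yield
$$
A_{l,j}=O_p(\delta^j)\quad(0\le j\le m),\qquad A_{l,>}=O_p(N^{-1/2}). \tag{S.5}
$$
The case $j=0$ uses only $\sum_ic_{s,i}=O_p(1)$. Moreover, $A_{0,0}=0$, and $A_{1,0}\to_pA$ by Assumption 2(ii). In particular, $A_1\to_pA$.

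The matrix $A_{1,0}$ is $\mathcal G$-measurable and invertible wpa1. When it is invertible, define $\beta_1,\dots,\beta_m$ recursively by
$$
\beta_j:=-A_{1,0}^{-1}\sum A_{l,j_0}[\beta_{j_1},\dots,\beta_{j_l}]. \tag{S.6}
$$
The sum runs over $l,j_0\ge0$ and $j_1,\dots,j_l\ge1$ such that $j_0+j_1+\dots+j_l=j$ and $(l,j_0)\ne(1,0)$. It involves only $\beta_1,\dots,\beta_{j-1}$. When $A_{1,0}$ is singular, set all $\beta_j=0$. By induction, $\beta_j=O_p(\delta^j)$, and $\beta_j$ is a polynomial in $v$ of degree at most $j$ with $\mathcal G$-measurable coefficients.

Let $\bar b_s:=\beta_1+\dots+\beta_m=O_p(\delta)$, and expand $\sum_{l,j_0\le m}A_{l,j_0}[\bar b_s,\dots,\bar b_s]$. The terms with total index $j_0+\dots+j_l\le m$ sum to zero wpa1, by (S.6) and $A_{0,0}=0$. The remaining terms are finitely many, and each is $O_p(\delta^{m+1})$. So is the Taylor remainder. The terms involving $A_{l,>}$ with $l\ge1$ are $O_p(\delta N^{-1/2})$. Since $\delta^{m+1}=o(N^{-1/2})$,
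$$
G_s(\bar b_s)=A_{0,>}+o_p(N^{-1/2})=O_p(N^{-1/2}).
$$

*Step 2: expansion of the estimator.* Lemma S.1 now applies on both sides. Let
$$
a_i:=\frac{w_i\bar W_i}{\phi(z_\tau)\sqrt N},\qquad L_j:=\sum_ia_if_{0,i}^{\langle j\rangle},\qquad P:=\sqrt N\,\mathrm e_1^\top(\bar b_+-\bar b_-).
$$
Then
$$
\sqrt N\big(\widehat\vartheta(\tau\mid w)-\vartheta\big)=P-\sum_ia_i\varepsilon_i-\sum_{j>m}L_j+o_p(1). \tag{S.7}
$$
The term $P$ may be large, but it has degree at most $m$ in $v$. Thus $P$, $\sum_ia_i\varepsilon_i$ and the $L_j$ with $j>m$ are mutually orthogonal under $\mathrm E_*$.

Assumption 2(i) gives $\|a\|=O_p(1)$. Assumption 2(ii) and the inequality $w_i^2\ge2w_i-1$ give
$$
\|a\|^2\ge\frac{2\omega}{\varphi\,\phi^2(z_\tau)}-o_p(1). \tag{S.8}
$$
Given $\mathcal G$, each $T_i$ has the distribution of $T$. Hence $\mathrm E_*\varepsilon_i^2=\tau(1-\tau)-\sum_{j\ge1}\theta_j(f_0)$. This quantity converges to the positive expression in braces in (5).

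*Step 3: the truncated risk.* Fix $t\in(0,\mathscr V_m(\tau))$ and $\eta\in(0,\min\{1,\sqrt t\})$. For an integer $J>m$, write the leading term of (S.7) as $V-V'$, where $V':=\sum_{j>J}L_j$. Lemma S.2 with $\ell=1$ gives $\sum_{j>J}\theta_j(f_0)\le C/J$. By orthogonality, (S.4) and Lemma S.3(ii),
$$
\mathrm E_*V^2\ge\|a\|^2\Big\{\tau(1-\tau)-\sum_{j=1}^m\theta_j(f_0)-\frac CJ-o_p(1)\Big\},\qquad
\mathrm E_*V'^2\le\|a\|^2\Big\{\frac CJ+o_p(1)\Big\}.
$$
By (S.8), Lemma S.2 and $\|a\|=O_p(1)$, we can fix $J$ so large that, for all large $n$, the event
$$
\mathcal A:=\{\mathrm E_*V^2\ge t,\ \mathrm E_*V'^2\le\eta^2\}
$$
has probability at least $1-\eta$.

The variable $V$ is the sum of two orthogonal parts. One is a polynomial of degree at most $J$ in $v$, to which (F2) applies. The other is $-\sum_ia_i\varepsilon_i$, whose fourth moment is at most $3\|a\|^4$ and whose second moment is at least $\|a\|^2/C$. Hence $\mathrm E_*V^4\le C_J(\mathrm E_*V^2)^2$ for a constant $C_J$.

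On $\mathcal A$, the rescaled variable $\tilde V:=V\sqrt{t/\mathrm E_*V^2}$ satisfies $|\tilde V|\le|V|$. Since $\min\{x,M\}\ge x-x^2/M$ for $x\ge0$,
$$
\mathrm E_*\min\{V^2,M\}\ge\mathrm E_*\tilde V^2-\mathrm E_*\tilde V^4/M\ge t-C_Jt^2/M.
$$
The map $x\mapsto\min\{|x|,\sqrt M\}$ is 1-Lipschitz. So, on $\mathcal A$ and for large $M$,
$$
\big(\mathrm E_*\min\{(V-V')^2,M\}\big)^{1/2}\ge(t-C_Jt^2/M)^{1/2}-\eta.
$$
The truncated loss is bounded and Lipschitz, so the $o_p(1)$ term in (S.7) does not affect its expectation in the limit. Letting $n\to\infty$ and then $M\to\infty$ bounds the average risk from below by $(1-\eta)(\sqrt t-\eta)^2$. The conclusion follows as $\eta\downarrow0$ and $t\uparrow\mathscr V_m(\tau)$. ∎

## S.2 Proof of Theorem 2

From here on, $v$ is an arbitrary nonrandom sequence of sign vectors.

**Lemma S.4.** *Suppose that Assumption 1 holds. Let $\psi:\{-1,1\}^k\to\mathbb R^D$ be nonrandom, with first coordinate one, $\mathrm E[\psi(Z)\psi^\top(Z)]=\mathrm I$ and $\|\psi\|^2\le B$, where $B\log N=o(N)$. Let $f^\parallel(Z)$ be the $L^2$ projection of $f_0(T)$ on $\psi(Z)$, and suppose that $\mathrm Ef^\parallel(Z)^2\to\theta$. Then $w=w(\psi)$ satisfies $\max_i|w_i-1|=o_p(1)$, and*
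$$
\sqrt N\big(\widehat\vartheta(\tau\mid w)-\vartheta\big)\to_d\mathrm N\Big(0,\ \frac{2\omega}{\varphi\,\phi^2(z_\tau)}\{\tau(1-\tau)-\theta\}\Big).
$$

**Proof.** Note that $D\le B$. Let $\mathcal H$ be the $\sigma$-field generated by $(|X_i|,Z_i)_{i\le n}$. Given $\mathcal H$, the vector $\mathbf s:=(s_i)$ consists of independent uniform signs.

*Step 1: the weights.* We have $W_i=s_i\mathrm e_1^\top\Pi_{s_i}^{-1}r_iK_i$, where
$$
\Pi_s:=\frac1N\sum_{s_i=s}K_ir_ir_i^\top=\varphi\Lambda+O_p(N^{-1/2}).
$$
Hence $\max_i|W_i-\bar W_i|=O_p(N^{-1/2})$. Write (6) as $w_i=1-W_i\psi_i^\top\lambda$, where
$$
\lambda:=\Gamma^{-1}g,\qquad\Gamma:=\frac1N\sum_iW_i^2\psi_i\psi_i^\top,\qquad g:=\frac1N\sum_iW_i\psi_i.
$$
Define $\bar w$, $\bar\lambda$, $\bar\Gamma$ and $\bar g$ in the same way, with $\bar W_i$ in place of $W_i$.

Apply (F4) given the scores. It shows that $\Gamma$ and $\bar\Gamma$ equal $(2\omega/\varphi)\mathrm I+o_p(1)$ in spectral norm, and that $\|N^{-1}\sum_i\psi_i\psi_i^\top\|=O_p(1)$. The last bound implies $\|\Gamma-\bar\Gamma\|=O_p(N^{-1/2})$.

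Conditioning on $\mathcal H$ gives $\|\bar g\|^2=O_p(B/N)=o_p(1)$. The first coordinate of $g-\bar g$ is $O_p(N^{-1/2})$. Its other coordinates are centered given the scores, and their conditional second moments sum to $O_p(B/N^2)=o_p(1/N)$. Therefore, for a scalar $\kappa=O_p(N^{-1/2})$,
$$
\lambda-\bar\lambda=\Gamma^{-1}(g-\bar g)+(\Gamma^{-1}-\bar\Gamma^{-1})\bar g=\kappa\mathrm e_1+o_p(N^{-1/2})
$$
in Euclidean norm. Since $w_i-\bar w_i=-(W_i-\bar W_i)\psi_i^\top\lambda-\bar W_i\psi_i^\top(\lambda-\bar\lambda)$ and $\|\lambda\|=o_p(1)$,
$$
\sum_i(w_i-\bar w_i+\kappa\bar W_i)^2=o_p(1). \tag{S.9}
$$

Let $\mathsf P$ be the orthogonal projection onto the column space of the matrix with rows $\mathcal K_i\psi_i^\top$. It is $\mathcal H$-measurable, and wpa1
$$
\bar w_i=1-s_i(\mathsf P\mathbf s)_i. \tag{S.10}
$$
We have $\sum_{i'}\mathsf P_{ii'}^2=\mathsf P_{ii}\le CB\|\bar\Gamma^{-1}\|/N$. Hoeffding's inequality and a union bound then give $\max_i|\bar w_i-1|=O_p(\sqrt{B\log N/N})$. Together with (S.9), this shows that $\max_i|w_i-1|=o_p(1)$. In particular, the weights in (6) are positive wpa1.

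*Step 2: a common center.* Let $\xi_i(b):=K_ir_i\{F(r_i^\top b,T_i)-\tau\}$. The map
$$
b\mapsto\frac1N\sum_i(1-\mathsf P_{ii})\,\xi_i(b)
$$
is the gradient of a convex function. Because $\sum_i\mathsf P_{ii}\le D=o(N)$, its value at zero is $o_p(1)$ and its Jacobian at zero is $2A+o_p(1)$. The Jacobian has a Lipschitz constant of order $O_p(1)$. Hence, wpa1, the map has a unique zero $\bar b$, which is $\mathcal H$-measurable and $o_p(1)$. Set $\bar b=0$ otherwise.

Let $\bar G_s$ be $G_s$ computed with $\bar w$. By (S.10) and the definition of $\bar b$, wpa1
$$
\bar G_+(\bar b)+\bar G_-(\bar b)=-\frac1N\sum_{i\ne i'}s_is_{i'}\mathsf P_{ii'}\,\xi_i(\bar b),\qquad
\bar G_+(\bar b)-\bar G_-(\bar b)=\frac1N\sum_i\big((\mathrm I-\mathsf P)\mathbf s\big)_i\,\xi_i(\bar b).
$$
Given $\mathcal H$, the second moments of these two vectors are at most $CD/N^2$ and $C\nu/N^2$. Thus $\bar G_s(\bar b)=O_p(N^{-1/2})$ on each side. Replacing $\xi_i(\bar b)$ by $\xi_i(0)$ in the second vector changes it by $O_p(\|\bar b\|N^{-1/2})=o_p(N^{-1/2})$.

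Next, (S.9) and the Cauchy–Schwarz inequality give
$$
G_s(\bar b)-\bar G_s(\bar b)=-\frac\kappa N\sum_{s_i=s}\bar W_i\,\xi_i(\bar b)+o_p(N^{-1/2})=o_p(N^{-1/2}).
$$
The last equality uses $\bar b=o_p(1)$ and $\mathrm Ef_0(T)=0$. The other conditions of Lemma S.1 follow from $\max_i|w_i-1|=o_p(1)$.

We apply that lemma on both sides with the same center $\bar b$, which cancels in the difference. A conditional variance bound lets us replace $w_i$ by one in the terms involving $\varepsilon_i$. With $y_i:=\mathcal K_if_0(T_i)/\varphi$, we obtain
$$
\sqrt N\big(\widehat\vartheta(\tau\mid w)-\vartheta\big)=-\frac1{\phi(z_\tau)\sqrt N}\Big\{\sum_i\bar W_i\varepsilon_i+\mathbf s^\top(\mathrm I-\mathsf P)y\Big\}+o_p(1). \tag{S.11}
$$

*Step 3: the limit.* Let $f^\perp(Z):=f_0(T)-f^\parallel(Z)$ and $y_i^\perp:=\mathcal K_if^\perp(Z_i)/\varphi$. The vector $y-y^\perp$ lies in the range of $\mathsf P$, so $(\mathrm I-\mathsf P)y=(\mathrm I-\mathsf P)y^\perp$. Since $\mathrm E[\psi(Z)f^\perp(Z)]=0$ and $\mathrm Ef^\perp(Z)^2\le1$,
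$$
\|\mathsf Py^\perp\|^2\le\frac{C\|\bar\Gamma^{-1}\|}N\Big\|\sum_i\mathcal K_i^2\psi_if^\perp(Z_i)\Big\|^2=O_p(B).
$$
Hence $\mathbf s^\top\mathsf Py^\perp=o_p(\sqrt N)$, and (S.11) equals
$$
-\frac1{\phi(z_\tau)\sqrt N}\sum_i\bar W_i\{\varepsilon_i+f^\perp(Z_i)\}+o_p(1).
$$
Extended by zeros to all $n$ observations, this is a sum of centered i.i.d. terms. Each is bounded by $C\sqrt{B/N}\to0$, because $|f^\parallel|\le\sqrt B$. Also,
$$
\mathrm E\{\varepsilon+f^\perp(Z)\}^2=\tau(1-\tau)-\mathrm Ef^\parallel(Z)^2.
$$
The Lindeberg central limit theorem completes the proof. ∎

**Proof of Theorem 2.** Apply Lemma S.4 with $\psi=(\chi_S)_{|S|\le m}$. Here $B=D\le Ck^m$ and $\mathrm Ef^\parallel(Z)^2=\sum_{j=1}^m\theta_j(f_0)$. By Lemma S.2, the limiting variance is $\mathscr V_m(\tau)$. Assumption 2 follows from $\max_i|w_i-1|=o_p(1)$. ∎

## S.3 Proof of Theorem 3

For $X_i<0$,
$$
v^{[l]}Z_i^{[l]}Y_i=\frac R{\sqrt k}+v^{[l]}Z_i^{[l]}\Big(\frac R{\sqrt k}\sum_{l'\ne l}v^{[l']}Z_i^{[l']}+\sqrt{1-R^2}\,u_i\Big).
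$$
The second term is centered and sub-Gaussian with variance proxy one. Let $\nu_-$ be the number of scores in $[-h,0)$, so that $\nu_-/N\to_p1/2$. Given the scores, a union bound shows that $\widehat v\ne v$ has probability at most $k\exp(-\nu_-R^2/(2k))=o_p(1)$. We may therefore replace $\widehat v$ by $v$.

The probability that $T$ lies in any given interval of the partition tends to $1/(d+1)$. The span of the indicators thus has an orthonormal basis $\psi$ with first coordinate one and $\|\psi\|^2\le C$. Let $\bar f(t):=\Phi((z_\tau-Rt)/\sqrt{1-R^2})$. By the central limit theorem, Lemma S.4 applies with $\theta$ equal to the variance of the conditional mean of $\bar f(\zeta)$ given the interval containing $\zeta$.

The function $\bar f$ is monotone with values in $[0,1]$, so its oscillations $o_1,\dots,o_{d+1}$ over the intervals sum to at most one. Hence
$$
\mathrm{Var}[\bar f(\zeta)]-\theta\le\frac1{d+1}\sum_l\frac{o_l^2}4\le\frac1{4(d+1)}.
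$$
The conclusion follows from (5). ∎

## S.4 Proof of Theorem 4

The gain (9) is unchanged by invertible linear transformations of $Z$, so we may assume that $\mathrm{Var}_+[Z]+\mathrm{Var}_-[Z]=\mathrm I$. On $[\underline\tau,\overline\tau]$, define
$$
a_s(\tau):=\frac{\varphi_s^{-1}(\tau)}{\big(\varphi_+^{-2}(\tau)+\varphi_-^{-2}(\tau)\big)^{1/2}},\qquad
\beta(\tau):=\sum_s\frac{a_s(\tau)\mu_s(\tau)}{\sqrt{\tau(1-\tau)}}.
$$
Then $a_+^2+a_-^2=1$ and $\mathscr E=\|\beta\|^2$. A further orthogonal transformation of $Z$ diagonalizes $\int\beta\beta^\top$. Thus $\beta^{[l]}=\kappa_lg_l$, where $\kappa_l\ge0$ and $g_1,\dots,g_d$ are orthonormal in $L^2[\underline\tau,\overline\tau]$. It follows that $\int\mathscr E=\sum_l\kappa_l^2$. We extend all these functions by zero to $(0,1)$.

Given $X$, the process $U(\tau)/\sqrt{\tau(1-\tau)}$ is centered with covariance kernel
$$
\frac{\min\{\tau,\tau'\}-\tau\tau'}{\sqrt{\tau(1-\tau)\tau'(1-\tau')}}.
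$$
The associated operator $\mathsf K$ on $L^2(0,1)$ has eigenvalues $1/(j(j+1))$, $j\ge1$, with orthonormal eigenfunctions $\eta_j$ (Anderson and Darling, 1952).

By dominated convergence, $\kappa_l=\int g_l\beta^{[l]}$ is the sum over $s$ of the limiting conditional covariances between $Z^{[l]}$ and
$$
\int a_s(\tau)g_l(\tau)\frac{U(\tau)}{\sqrt{\tau(1-\tau)}}\,\mathrm d\tau.
$$
Two applications of the Cauchy–Schwarz inequality give
$$
\kappa_l^2\le\Big(\sum_s\mathrm{Var}_s[Z^{[l]}]^{1/2}\langle a_sg_l,\mathsf K(a_sg_l)\rangle^{1/2}\Big)^2\le\sum_s\langle a_sg_l,\mathsf K(a_sg_l)\rangle.
$$
Therefore
$$
\int\mathscr E\le\sum_{j\ge1}\frac{p_j}{j(j+1)},\qquad p_j:=\sum_{l,s}\langle a_sg_l,\eta_j\rangle^2.
$$
Bessel's inequality gives $p_j\le\sum_s\|a_s\eta_j\|_{L^2}^2\le1$ and $\sum_jp_j\le\sum_{l,s}\|a_sg_l\|_{L^2}^2=d$. The sum is thus at most $\sum_{j\le d}1/(j(j+1))=d/(d+1)$.

For sharpness, take the model (1) with a standard normal $T$. Let $Z^{[j]}:=\mathcal L_j(\Phi(T))$ for $1\le j\le d$, where the $\mathcal L_j$ are the orthonormal Legendre polynomials on $(0,1)$. This distribution satisfies MSY's assumptions for every $R<1$ and every quantile range, and
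$$
\mathscr E(\tau)=\frac{\|\mathrm E[ZU(\tau)]\|^2}{\tau(1-\tau)}.
$$
As $R\uparrow1$,
$$
\mathrm E[Z^{[j]}U(\tau)]\to-\int_0^\tau\mathcal L_j=\frac{\tau(1-\tau)\mathcal L_j'(\tau)}{j(j+1)},
$$
where the equality follows from Legendre's equation $(\tau(1-\tau)\mathcal L_j')'=-j(j+1)\mathcal L_j$. Integration by parts gives $\int_0^1\tau(1-\tau)(\mathcal L_j')^2\,\mathrm d\tau=j(j+1)$. Letting $R\uparrow1$ and then $[\underline\tau,\overline\tau]\uparrow(0,1)$, we obtain
$$
\int_{\underline\tau}^{\overline\tau}\mathscr E(\tau)\,\mathrm d\tau\to\sum_{j=1}^d\frac1{j(j+1)}=\frac d{d+1}.\qquad∎
$$
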